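\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{alg}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{notation}{Notation}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\boldsymbol{d}}

\begin{document}
\title{Decentralized Coded Caching When the Overhead Is Counted}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cache can use a coded message only if it learns what the message contains, and the usual delivery rates omit this cost. We count every broadcast bit in a network where each of $K$ caches knows its own content and request, but not those of the others. The library has $N\ge K$ files of $F$ bits, each cache holds a fixed fraction $q$ of it, and $K,F\to\infty$. Our lower bounds apply to all zero-error delivery codes, linear or not.
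First, let the caches store entire files, chosen privately and uniformly at random. For uniform requests, $N\ge KF$ and $F\log(1/q)\le\log^2K$, the optimal number of bits per cache miss is asymptotic to $\min\{F,\log(N/K)+2\sqrt{F\log(1/q)}\}$. Clique cover or uncoded delivery attains it.
Second, allow every placement, including coded ones. For $F\le K^{1-\epsilon}$ and any popularity distribution, the optimal broadcast length is $(\mu+o(1))K\min\{F,\log(NF/K)\}$, where $\mu$ is the miss probability of caching the most popular files. For $F\le K^{1/2-\epsilon}$, a decentralized scheme attains this length without splitting any file.
Third, let the caches privately store random subfiles of $w$ bits. For uniform requests, $K=o(N)$ and $\log K=o(w)$, the coding gain is $O(\sqrt w)$, however long the files are.
\end{abstract}

\begin{IEEEkeywords}
Clique cover, coded file caching, communication overhead, finite file size, index coding.
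\end{IEEEkeywords}

\section{Introduction}
Coded caching lets a server satisfy several caches with one transmission. The server adds files together, and each cache subtracts the ones it already holds. To do so, the cache must learn which files were added, and this information uses the same broadcast link as the files. This paper studies how much of the coding gain survives once that information is paid for.

\subsection{Preliminaries}
In the model of Maddah-Ali and Niesen \cite{MN14}, a server with $N$ files is connected to $K$ caches, each with room for $M=qN$ files. Their scheme sends $K(1-q)/(1+Kq)$ files, a factor $1+Kq$ fewer than uncoded delivery. Most of this gain remains when the caches choose their content independently at random \cite{MN15}. For long files and uncoded placement, the optimal rates are known exactly \cite{YMA}.

Once the placement and the requests are fixed, delivery is an index coding problem \cite{BBJK}. In all these formulations, every decoder is given the whole instance for free. It knows what the other caches requested and which parts of the library they hold.

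\subsection{Motivation and Related Works}
Saberali, Lampe and Blake \cite{SLB} observed that the rate expressions ignore the bits that identify the subfiles in each message. This was one of their reasons to study coded file caching (CFC), which keeps files intact, as an alternative to coded subfile caching (CSC). In their scheme each cache stores $M$ random files, and the server sends one sum for each clique in a cover of the side information graph. Their analysis counts these sums. It leaves open how much overhead is unavoidable, and whether keeping files intact is the right choice once overhead is included.

The finite-length lower bounds closest to this setting restrict the delivery code. They concern clique covers under random placement \cite{SJTLD}, placement delivery arrays \cite{SZG}, or scalar linear codes on random side information graphs \cite{GRW}. The last of these works shows that $\Theta(K/\log K)$ transmissions are needed for fixed $q$. It settles the scalar linear case of a question of Lubetzky and Stav \cite{LS}. On the constructive side, \cite{STD} uses the dense Ruzsa--Szemer\'edi graphs of \cite{AMS} to obtain a large gain from $K$ subfiles per file, and \cite{JCLC} decentralizes a scheme by letting each cache draw one of a few prescribed contents.

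Headers appear explicitly in the private caching model of \cite{WC}, where their length is assumed negligible. In blind index coding \cite{KMA} it is the server that lacks knowledge of the side information, whereas our server knows everything. Control information has been minimized in other problems, such as scheduling for random access \cite{KY}. We know of no earlier characterization for coded caching.

\subsection{Contributions}
We minimize the expected length of the entire broadcast, without assuming that it separates into a header and a payload. Files have $F$ bits, $q$ is fixed, $N\ge K$, and $K,F\to\infty$.

Our first main result determines the optimal delivery for the placement of \cite{SLB}, when each cache keeps its random choice from the other caches. For uniform requests, $N\ge KF$ and $F\log(1/q)\le\log^2K$, the optimal length is
\[
(1-q+o(1))\,K\min\Big\{F,\ \log\frac NK+2\sqrt{F\log(1/q)}\Big\}.
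\]
In this range, no nonlinear code improves on clique cover and uncoded delivery to first order.

Our second main result determines the optimum over all placements, for any popularity distribution and $F\le K^{1-\epsilon}$. For uniform requests, the square root above is replaced by $\log F$. A decentralized CFC scheme attains the optimum when $F\le K^{1/2-\epsilon}$. If requests are uniform and $\log(N/K)=o(F)$, caching entire files is also necessary: every deterministic scheme that attains this length has caches that are, on average, within $o(NF)$ bits of a collection of entire files.

Our third result concerns private random placement of subfiles of $w$ bits. For uniform requests, $K=o(N)$ and $\log K=o(w)$, no delivery code has a gain above $(1+o(1))\sqrt{w/(2\log(1/q))}$, whatever the file size. This order is attained when $K/\sqrt w\to\infty$ and the files are long enough.

The lower bounds are the main technical contribution. They use the area theorem for erasure channels \cite{AKB} and a sequential coupling in the manner of Marton \cite{Marton}. The prediction of one coordinate of a high-entropy string from the others, which arises in the proof, is studied in a different form in \cite{MW}. Our upper bounds adapt the constructions of \cite{SLB,STD,JCLC,MN15}. We make no claim about the classical model in which decoders know the instance.

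Section~\ref{sec:alg} gives the model and the algorithms. Section~\ref{sec:ana} states the bounds, and Section~\ref{sec:cmp} compares them. Section~\ref{sec:sub} treats subfile caching, and Section~\ref{sec:con} concludes. The proofs are in the appendices.

\section{Placement and Delivery Algorithms}\label{sec:alg}
\subsection{Problem Setup}
The library $X=(X_1,\dots,X_N)$ consists of independent uniform strings of $F$ bits. The cache size $M$ is an integer with $1\le M<N$. The requests $\dd=(d_1,\dots,d_K)$ are independent of each other and of $X$. File $f$ is requested with probability $p_f$, where $p_1\ge\dots\ge p_N>0$. The server broadcasts a string $T$ from a fixed prefix-free set over an error-free link.

\begin{definition}\label{def:all}
A \emph{scheme} stores in cache $k$ a string $Z_k$ of $MF$ bits, which may be any function of $X$. The broadcast $T$ may be any function of $(X,\dd)$. Cache $k$ has a decoder $\phi_k$ that always satisfies $\phi_k(T,Z_k,d_k)=X_{d_k}$. All these maps may depend on a common random seed that is independent of $(X,\dd)$. We write $L^*$ for the infimum of the expected length $\E|T|$ over all schemes.
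\end{definition}

The essential difference from \cite{MN14} is that $\phi_k$ receives $d_k$ rather than $\dd$.

\begin{notation}
We put $q=M/N$, $\rho=N/K$ and $\mu=\sum_{f>M}p_f$. For uniform popularity, $\mu=1-q$. The symbol $\log$ denotes the binary logarithm, $[n]=\{1,\dots,n\}$, and $X_A=(X_f)_{f\in A}$. In asymptotic statements $K\to\infty$, $q\in(0,1)$ is fixed, and $N\ge K$. The other parameters may depend on $K$.
\end{notation}

\subsection{Placement}
The first placement is that of \cite{SLB}.

\begin{alg}[Random file placement]\label{alg:rand}
Independently for each $k$, cache $k$ draws a uniformly random $M$-subset $S_k$ of $[N]$ and stores $X_{S_k}$.
\end{alg}

\begin{definition}\label{def:rand}
Under Algorithm~\ref{alg:rand}, the set $S_k$ is known only to cache $k$ and the server. The broadcast may be any function of $(X,\dd,S_1,\dots,S_K)$, and the decoders must satisfy $\phi_k(T,S_k,X_{S_k},d_k)=X_{d_k}$. An independent common seed is again allowed. We write $L_{\rm rand}$ for the infimum of $\E|T|$.
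\end{definition}

The second placement uses a graph $\Gamma$ on $\mathbb Z_n$ whose edges are partitioned into induced matchings. A matching is \emph{induced} if no other edge joins two of its vertices. Suppose that $n\le N$ and that each vertex is non-adjacent to at most $\zeta n$ vertices, itself included. Each file is cut into $\Delta\le n$ equal pieces, so $\Delta=1$ gives a CFC scheme. Piece $j\in\{0,\dots,\Delta-1\}$ of file $f$ has the \emph{label} $f+j\bmod n$.

\begin{alg}[Typed placement]\label{alg:type}
Each cache independently draws a uniform \emph{type} $i\in\mathbb Z_n$, which is known to the server. It stores every piece whose label is not adjacent to $i$. It also stores the $M'=M-\lceil2\zeta N\rceil$ most popular files.
\end{alg}

At most $2\Delta N/n$ pieces have any given label, so the memory constraint holds. The parameters are chosen in Appendix~\ref{app:opt}.

\subsection{Delivery}
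A cache \emph{forwards} its request if it does not hold the entire file. \emph{Uncoded delivery} sends $K$ bits that mark the forwarding caches, followed by their files.

The next algorithm goes with random file placement. As in \cite{SLB}, two forwarding caches are adjacent in the \emph{side information graph} if each holds the file requested by the other.

\begin{alg}[Clique cover delivery with block size $n$]\label{alg:cc}
\leavevmode
\begin{enumerate}
\item Broadcast the set $\mathcal D$ of indices forwarded by exactly one cache, and the set $\mathcal D'$ of indices forwarded by several caches.
\item Sort $\mathcal D$ and cut it into blocks of $n$ indices. Send the files of the last incomplete block, and those of $\mathcal D'$, uncoded.
\item In each full block, partition the corresponding caches into the fewest cliques. Send $\lceil\log n\rceil$ bits per file to name its clique, and then the XOR of the files of each clique.
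\end{enumerate}
\end{alg}

A cache finds its request in $\mathcal D$ or $\mathcal D'$. If the file lies in a clique, the cache cancels the other files of that clique. Small blocks shorten the clique names but give smaller cliques.

The last algorithm goes with typed placement.

\begin{alg}[Typed delivery]\label{alg:td}
\leavevmode
\begin{enumerate}
\item For each type $i$, broadcast the set $\mathcal D_i$ of indices forwarded by caches of that type.
\item For adjacent $i,j$, let $Q(i,j)$ list the pieces with label $j$ of the files in $\mathcal D_i$, in order of file index. Pad all lists with zero pieces to their maximum length $b$.
\item For each matching and each $u\le b$, send the XOR of the $u$-th entries of $Q(i,j)$ and $Q(j,i)$ over all edges $\{i,j\}$ of the matching.
\end{enumerate}
\end{alg}

Suppose a cache of type $i$ needs an entry of $Q(i,j)$. The other terms of the relevant XOR are labelled by vertices of the matching other than $j$. None of these vertices is adjacent to $i$, so the cache holds those terms and can decode.

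In both algorithms, a set of $m\le K$ indices is sent by giving $m$ and then its rank among the $m$-subsets of $[N]$. This takes at most $\log\binom Nm+O(\log K)$ bits. The length of each part of the broadcast is determined by the earlier parts, so the broadcasts are prefix-free.

\section{Performance Analysis}\label{sec:ana}
\subsection{Overview of the Method}
Consider a clique of size $g$ under random placement. Its XOR costs $F/g$ bits per member. The description of the clique also reveals, for each member, $g-1$ files that this member happens to hold. That information is worth about $g\log(1/q)$ bits. The sum of the two costs is at least $2\sqrt{F\log(1/q)}$.

The same tradeoff holds for codes with no visible structure. We split the entropy of $T$ into information about the library and information about the pairs $(d_k,S_k)$. Suppose $T$ reveals only $g\log(1/q)$ bits about $S_k$. We show that $S_k$ then fits, with probability about $t^g$, inside a random set of density $t\approx1$ that is independent of the library and the broadcast. When it fits, the requested file can be predicted from $T$ and the files in that set. The area theorem charges about $F\int_0^1t^g\,dt\approx F/g$ bits for such predictions.

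For a general placement only the requests are unknown. A broadcast that reveals little about $d_k$ must allow cache $k$ to decode many files it did not request, and this too has a cost.

\subsection{A Lower Bound for All Schemes}
\begin{theorem}\label{th:gen}
Let $\rho_*=1/(Kp_{M+1})$, which equals $\rho$ for uniform popularity. For all $K,N,M,F$,
\begin{equation}\label{eq:gen}
\frac{L^*}{K}\ \ge\ \mu\log\Big(\rho_*\ln\Big(1+\frac{2^F}{\rho_*}\Big)\Big)-1-\frac1{\rho_*}.
\end{equation}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:gen}.\end{IEEEproof}

\subsection{Optimal Delivery for Random File Placement}
\begin{theorem}\label{th:rand}
Let the popularity be uniform, $F\to\infty$ and $N\ge KF$. Then
\begin{equation}\label{eq:rand}
L_{\rm rand}\ \ge\ (1-q-o(1))\,K\min\Big\{F,\ \log\rho+2\sqrt{F\log(1/q)}\Big\}.
\end{equation}
If also $F\log(1/q)\le\log^2K$, then the better of Algorithm~\ref{alg:cc} and uncoded delivery attains this bound up to a factor $1+o(1)$.
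\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:rand}.\end{IEEEproof}

\begin{remark}\label{rem:seed}
The bound \eqref{eq:rand} uses the fact that the sets $S_k$ are private and truly random. It does not cover sets that are public or generated from short seeds. Theorem~\ref{th:gen} covers those cases as well.
\end{remark}

\subsection{The Optimum over All Placements}
\begin{theorem}\label{th:opt}
Fix $\epsilon>0$, and let $F\to\infty$ with $F\le K^{1-\epsilon}$. For any popularity distributions,
\begin{equation}\label{eq:opt}
L^*=(\mu+o(1))\,K\min\Big\{F,\ \log\frac{NF}{K}\Big\}.
\end{equation}
This length is attained either by caching the $M$ most popular files with uncoded delivery, or by Algorithms~\ref{alg:type} and~\ref{alg:td}. If $F\le K^{1/2-\epsilon}$, one can take $\Delta=1$, so that no file is split.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:opt}.\end{IEEEproof}

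The next result describes the caches of the schemes that attain \eqref{eq:opt} when the coding gain is large.

\begin{proposition}\label{pr:whole}
Let the popularity be uniform, $F\to\infty$ and $\log\rho=o(F)$. Consider deterministic schemes with $\E|T|\le(1-q+o(1))K\log(\rho F)$. There are sets $C_k\subseteq[N]$, possibly depending on $X$, such that $V_k=(C_k,X_{C_k})$ satisfies
\[
\frac1K\sum_{k=1}^K\big[H(Z_k\mid V_k)+H(V_k\mid Z_k)\big]=o(NF).
\]
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{app:whole}.\end{IEEEproof}

\section{Performance Comparison}\label{sec:cmp}
In this section the popularity is uniform. As in \cite{SLB}, we measure a scheme of expected length $L$ against the uncoded payload, through the multiplicative gain $g_m=(1-q)KF/L$.

\subsection{Numerical Example}
Take $K=10^4$, $N=10^7$, $q=1/2$ and $F=1024$. Theorem~\ref{th:gen} gives more than $8.7$ bits per cache, or about $85$ files in total. Hence every scheme has $g_m<59$. For the same $K$ and $q$, the long-file formula of \cite{MN14} gives less than one file and a gain of $5001$. Our upper bounds are asymptotic, and we do not claim that they are close to \eqref{eq:gen} at this size.

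\subsection{Characterization of Coding Gain}
In the ranges where Theorems~\ref{th:rand} and~\ref{th:opt} are tight, the best gains are asymptotic to
\[
\max\Big\{1,\frac{F}{\log\rho+2\sqrt{F\log(1/q)}}\Big\}
\quad\text{and}\quad
\max\Big\{1,\frac{F}{\log\rho+\log F}\Big\},
\]
for random file placement and for the best placement, respectively. In particular, coding gives no first-order gain when $F\le\log(N/K)$.

The choice of placement can matter greatly. Let $F=\lfloor\log^2K/\log(1/q)\rfloor$ and $N=KF$. Then $L/((1-q)K)$ is $\Theta(\log^2K)$ for uncoded delivery. It is $(2+o(1))\log K$ for random file placement with the best delivery, and $(4+o(1))\log\log K$ for typed placement.

\begin{remark}
Suppose each cache stores exactly $qF$ uncoded bits of every file, as in \cite{MN14,MN15}. Inequality \eqref{eq:single} in Appendix~\ref{app:gen} then gives
\[
\E|T|\ge K\log\big(\rho\ln(1+2^{(1-q)F}/\rho)\big).
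\]
In the range of Theorem~\ref{th:opt} with $\log\rho=o(F)$, this exceeds $L^*$ by a factor $1/(1-q)-o(1)$. With such splitting, every request misses and pays the overhead.
\end{remark}

\section{Extension to Subfile Caching}\label{sec:sub}
For CSC, \cite{SLB} cuts each file into $\Delta$ subfiles of $w=F/\Delta$ bits and applies Algorithm~\ref{alg:rand} to the library of subfiles. Each cache thus stores a private, uniformly random set of $M\Delta$ of the $N\Delta$ subfiles. Let $L_{\rm rand}^{(\Delta)}$ be the optimal expected length, defined as in Definition~\ref{def:rand}.

\begin{theorem}\label{th:sub}
Let the popularity be uniform, $K=o(N)$ and $\log K=o(w)$. For arbitrary $\Delta\ge1$,
\begin{equation}\label{eq:sublow}
L_{\rm rand}^{(\Delta)}\ \ge\ (1-q-o(1))\,K\Delta\sqrt{2w\log(1/q)}.
\end{equation}
If also $K/\sqrt w\to\infty$, and $\Delta$ is large enough in terms of $K$, $N$ and $w$, then
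\begin{equation}\label{eq:subup}
L_{\rm rand}^{(\Delta)}\ \le\ (1-q+o(1))\,2K\Delta\sqrt{w\log(e/q)}.
\end{equation}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:sub}.\end{IEEEproof}

Under both sets of assumptions the best gain is $\Theta(\sqrt w)$, whereas the payload alone would suggest a gain of order $K$. Adding more subfiles of the same size does not amortize the overhead. Remark~\ref{rem:seed} applies here too.

\section{Conclusion}\label{sec:con}
We studied coded caching with every broadcast bit counted and no restriction on the delivery code. For short files, in the ranges stated above, we found the first-order optimal length both for private random file placement and over all placements. Clique covers are optimal for the former, and a decentralized scheme without file splitting is optimal overall when $F\le K^{1/2-\epsilon}$. For private random subfile placement, the size of a subfile limits the gain even for very long files.

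Three gaps remain. We do not determine $L_{\rm rand}$ when $F$ is much larger than $\log^2K$. The constants in Theorem~\ref{th:sub} differ. Finally, Algorithm~\ref{alg:cc} uses minimum clique covers and Algorithm~\ref{alg:type} uses very large graphs, so practical schemes that approach the bounds are still needed.

\appendices
\section{Information-Theoretic Tools}\label{app:tools}
In the appendices, entropies and divergences are in nats, and $B=F\ln2$ unless stated otherwise. For lower bounds we fix the common seed at a value where the expected length is at most its mean. We extend the decoders arbitrarily to all arguments. Kraft's inequality gives $\E|T|\ln2\ge H(T)$, so it suffices to bound $H(T)$.

For numbers $v,r$, we write $D(v\|r)$ for the divergence between Bernoulli laws. A \emph{$t$-random set} contains each element independently with probability $t$. For laws $P,Q$ and any event $\mathcal A$, possibly randomized, data processing gives
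\begin{equation}\label{eq:event}
D(P\|Q)\ge P(\mathcal A)\ln\frac1{Q(\mathcal A)}-\ln2.
\end{equation}

The first lemma is an instance of the variational inequality for divergence.

\begin{lemma}\label{lem:list}
Let $Y,U,T$ take finitely many values, and put $s=-\ln\PP(Y\mid U)$. Let $\mathcal L$ be a list of at most $m$ values, determined by $(T,U)$. For every $\lambda>0$,
\[
I(T;Y\mid U)\ge\E\big[\one\{Y\in\mathcal L\}\ln(1+\lambda e^s)\big]-m\lambda.
\]
\end{lemma}
\begin{IEEEproof}
Let $P$ be the joint law and $Q=P_UP_{Y|U}P_{T|U}$. Put $\xi=1+\lambda e^s\one\{Y\in\mathcal L\}$. Then $\E_Q\xi\le1+m\lambda$. By Jensen's inequality,
$\E_P\ln\xi-D(P\|Q)=\E_P\ln(\xi Q/P)\le\ln\E_Q\xi\le m\lambda$.
\end{IEEEproof}

The second lemma is the area theorem of \cite{AKB}, in the form we need.

\begin{lemma}\label{lem:area}
Let $Y=(Y_1,\dots,Y_n)$, and let $R_t$ be a $t$-random subset of $[n]$. Then
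\[
I(T;Y)=\sum_{i=1}^n\int_0^1\E_{R_t}\,I(T;Y_i\mid Y_{R_t\setminus\{i\}})\,dt.
\]
The same holds with any further variable added to every conditioning.
\end{lemma}
\begin{IEEEproof}
Give the indices independent uniform times in $[0,1]$. Apply the chain rule in the order of these times, and average. Given that $i$ has time $t$, each other index precedes it independently with probability $t$.
\end{IEEEproof}

The third lemma compares a cache about which little is revealed with an independent random set.

\begin{lemma}\label{lem:couple}
Let $q<r<1$, $(1+r)/2\le t_0<1$ and $\kappa=D(t_0\|r)$. Let $S$ be a uniform $qn$-subset of $[n]$, jointly distributed with a finite-valued $V$, and put $h=I(S;V)$. There are a random set $S^+$, a random integer $G\ge0$ determined by $(V,S^+)$, and for each $t\in[t_0,1)$ a random set $S'$, with the following properties.
\begin{enumerate}
\item[(a)] $\PP(S\not\subseteq S^+)\le e^{-2(r-q)^2n}$ and $\E G\le h/\kappa$.
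\item[(b)] $S'$ is $t$-random and independent of $V$. Moreover,
\[
\PP(S^+\subseteq S'\mid V,S,S^+)\ge t^G,\qquad \E|S^+\setminus S'|\le(1-t)\,\E G.
\]
\item[(c)] Put $S''=S'\cup S^+$. There is a law $Q_t$ on triples $(S,S^+,S'')$ with $S^+\subseteq S''$ such that
\[
D(P_{V,S,S^+,S''}\,\|\,P_V\times Q_t)\le Ch,
\]
where $C$ depends only on $r$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Consider the following joint law. The set $S^+$ is $r$-random. If $|S^+|\ge qn$, then $S$ is a uniform $qn$-subset of $S^+$, and otherwise $S$ is a uniform $qn$-subset of $[n]$. By symmetry $S$ is uniform. We use this law to generate $S^+$ from the given $S$, with fresh randomness. Hoeffding's inequality gives the first part of (a), and
\begin{equation}\label{eq:hsplit}
h=I(S,S^+;V)=I(S^+;V)+I(S;V\mid S^+).
\end{equation}

Let $v_i=\PP(i\in S^+\mid V,S^+\cap[i-1])$, and let $G$ count the indices with $v_i>t_0$. The chain rule gives
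\begin{equation}\label{eq:chain}
I(S^+;V)=\sum_i\E D(v_i\|r)\ge\kappa\,\E G,
\end{equation}
which completes (a).

Given $(V,S,S^+)$, form $S'$ by independent choices. Include $i\in S^+$ with probability $\min\{1,t/v_i\}$, and include $i\notin S^+$ with probability $(t-v_i)^+/(1-v_i)$. The choices before $i$ use only $V$, $S^+\cap[i-1]$ and fresh randomness. Hence, given $V$ and the first $i-1$ coordinates of both sets, the event $i\in S^+$ still has probability $v_i$. The event $i\in S'$ then has probability $\min\{v_i,t\}+(t-v_i)^+=t$. So $S'$ is $t$-random and independent of $V$. An element of $S^+$ can be omitted only if $v_i>t_0$, and then with probability at most $1-t$. This proves (b).

Under $Q_t$, let each index independently lie in $S^+$, in $S''\setminus S^+$, or outside $S''$, with probabilities $(r,t-r,1-t)$. Then draw $S$ from $S^+$ as above. Under the true law, given $V$ and the earlier coordinates, these three probabilities are
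\[
\big(v_i,\ (t-v_i)^+,\ 1-\max\{t,v_i\}\big).
\]
If $v_i\le t$, the divergence between the two triples is at most their $\chi^2$-divergence, which is $(v_i-r)^2(1/r+1/(t-r))$. If $v_i>t$, it is at most $\ln(1/r)$. Since $t-r\ge(1-r)/2$, Pinsker's inequality bounds both by $CD(v_i\|r)$ for some $C=C(r)\ge1$. Drawing $S$ last contributes $I(S;V\mid S^+)$, because $S$ and $S''$ are independent given $(V,S^+)$. Now (c) follows from \eqref{eq:hsplit} and \eqref{eq:chain}.
\end{IEEEproof}

\section{Proof of Theorem~\ref{th:gen}}\label{app:gen}
The requests are independent given $X$, so
\begin{equation}\label{eq:split}
H(T)=I(T;X)+I(T;\dd\mid X)\ge I(T;X)+\sum_kI(T;d_k\mid X).
\end{equation}
Define two functions of $X$ by
\[
a_{k,f}=\PP\big(\phi_k(T,Z_k,f)=X_f\mid X\big),\qquad
s_{k,f}=-\ln\PP(X_f\mid Z_k,X_{[f-1]}).
\]
Thus $a_{k,f}$ is the probability that cache $k$ could decode file $f$, without conditioning on its request. Given $d_k=f$, the same event has probability one. By data processing,
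\begin{equation}\label{eq:header}
I(T;d_k\mid X)=\sum_fp_f\,\E D(P_{T|X,d_k=f}\|P_{T|X})\ge\sum_fp_f\,\E\ln\frac1{a_{k,f}}.
\end{equation}
Put $I_{k,f}=I(T;X_f\mid Z_k,X_{[f-1]})$. Since $Z_k$ is a function of $X$,
\begin{equation}\label{eq:pay}
I(T;X)\ge I(T;X\mid Z_k)=\sum_fI_{k,f}\qquad\text{for every }k.
\end{equation}

Let $\psi(s)=\ln(\rho_*\ln(1+e^s/\rho_*))$. Lemma~\ref{lem:list} with $m=1$ and $\lambda=1/\rho_*$ gives
$\rho_*I_{k,f}\ge\E[a_{k,f}e^{\psi(s_{k,f})}]-1$.
Since $\ln(1/a)+ae^{z}\ge1+z$ for $a>0$ and real $z$,
\[
\E\ln\frac1{a_{k,f}}+\rho_*I_{k,f}\ge\E\psi(s_{k,f}).
\]
Both terms on the left are nonnegative. Multiply by $\tilde p_f=\min\{p_f,p_{M+1}\}$, and note that $\tilde p_f\le p_f$ and $\tilde p_f\rho_*\le1/K$. Summing and using \eqref{eq:split}--\eqref{eq:pay} gives
\begin{equation}\label{eq:single}
H(T)\ge\sum_k\sum_f\tilde p_f\,\E\psi(s_{k,f}).
\end{equation}

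With $u=e^s/\rho_*$, we have $\psi'(s)=u/((1+u)\ln(1+u))$, which is positive and decreasing in $u$. So $\psi$ is increasing and concave. From $ue^{-u/2}\le\ln(1+u)\le u$ we get $\psi(s)\le s$ and $\psi(0)\ge-1/(2\rho_*)$. We may assume $\psi(B)\ge0$, since otherwise \eqref{eq:gen} is trivial. For $s\ge0$, concavity yields
\begin{equation}\label{eq:chord}
\psi(s)\ge\frac{\min\{s,B\}}B\,\psi(B)-\frac1{2\rho_*}.
\end{equation}

A file takes $e^B$ values, so $\E e^{s_{k,f}}\le e^B$. As $z^+\le e^{z-1}$, this gives $\E(s_{k,f}-B)^+\le1/e$. For fixed $k$, the numbers $\E s_{k,f}$ lie in $[0,B]$ and have sum $H(X\mid Z_k)\ge(N-M)B$. The weights $\tilde p_f$ are nonincreasing and have sum at most one. Therefore
\[
\sum_f\tilde p_f\,\E\min\{s_{k,f},B\}\ge B\sum_{f>M}\tilde p_f-\frac1e=\mu B-\frac1e.
\]
With \eqref{eq:single} and \eqref{eq:chord}, we obtain $H(T)/K\ge\mu\psi(B)-1/e-1/(2\rho_*)$. Dividing by $\ln2$ proves \eqref{eq:gen}.

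\section{Proof of Theorem~\ref{th:rand}}\label{app:rand}
\subsection{Lower Bound}
For every $z>0$,
\begin{equation}\label{eq:min}
\log\big(z\ln(1+2^F/z)\big)\ge\min\{F,\log z\}-1.
\end{equation}
As $L_{\rm rand}\ge L^*$, Theorem~\ref{th:gen} proves \eqref{eq:rand} when $\ln\rho/\sqrt B\to\infty$. By passing to subsequences, we may therefore assume $\ln\rho=O(\sqrt B)$, and then also $H(T)=O(K\sqrt B)$.

Put $u_k=I(d_k;X,T)$ and $h_k=I(S_k;X,T,d_k)$. The library, the requests and the sets $S_k$ are mutually independent. As in \eqref{eq:split},
\begin{equation}\label{eq:three}
H(T)\ge I(T;X)+\sum_kI(T;d_k,S_k\mid X)=I(T;X)+\sum_kh_k+\sum_ku_k.
\end{equation}
Fix $r\in(q,1)$ and a large constant $c$. Set $t_0=1-c/\sqrt B$ and $\theta=B^{2/3}$. Then $\kappa=D(t_0\|r)\to\ln(1/r)$.

\emph{Step 1: Predictions cost information about the library.}
For a fixed set $A$, call file $f$ \emph{predictable from $A$} if $\PP(X_f\mid T,X_{A\setminus\{f\}})\ge e^{-\theta}$. This event is determined by $(X,T)$. Let $\alpha_f(t)$ be the probability, given $(X,T)$, that $f$ is predictable from an independent $t$-random set. Put $\bar\alpha_f=\int_{t_0}^1\alpha_f(t)\,dt$.

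At most $e^\theta$ values have conditional probability at least $e^{-\theta}$. Apply Lemma~\ref{lem:list} to this list, with $s=B$ and $\lambda=e^{-\theta}/\rho$. We get
\[
I(T;X_f\mid X_{A\setminus\{f\}})\ge(B-\theta-\ln\rho)\,\PP(f\text{ is predictable from }A)-1/\rho.
\]
Lemma~\ref{lem:area} now gives
\begin{equation}\label{eq:areabound}
I(T;X)\ge(1-o(1))B\sum_f\E\bar\alpha_f-K.
\end{equation}
In particular, $\sum_f\E\bar\alpha_f=O(K/\sqrt B)$.

\emph{Step 2: Requested files are predictable.}
Apply Lemma~\ref{lem:couple} with $S=S_k$ and $V=(X,T,d_k)$, and write $G_k$ for $G$. Fix $t\in[t_0,1)$. Let $\mathcal A$ be the event that
\[
S\subseteq S^+,\qquad d_k\notin S,\qquad \phi_k(T,S,X_S,d_k)=X_{d_k},
\]
and $d_k$ is not predictable from $S''$.

Compare the true law with the product law $P_{X,T}\times P_{d_k}\times Q_t$. By Lemma~\ref{lem:couple}(c), the divergence is at most $u_k+Ch_k$. Under the product law, fix $d_k=f$ and sets with $S\subseteq S''\setminus\{f\}$. The decoder output is then a function of $(T,X_{S''\setminus\{f\}})$. The probability that this output is correct while its conditional probability is below $e^{-\theta}$ is at most $e^{-\theta}$. Thus $\mathcal A$ has probability at most $e^{-\theta}$ under the product law. By \eqref{eq:event}, its true probability is at most $(u_k+Ch_k+\ln2)/\theta$.

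Under the true law the decoder is always correct, and $S''=S'$ whenever $S^+\subseteq S'$. Since $S'$ is $t$-random and independent of $V$,
\begin{equation}\label{eq:pred}
\E\alpha_{d_k}(t)=\PP(d_k\text{ is predictable from }S')
\ge\E\big[\one\{d_k\notin S_k\}\,t^{G_k}\big]-\delta_k,
\end{equation}
where $\delta_k=(u_k+Ch_k+\ln2)/\theta+e^{-2(r-q)^2N}$. By \eqref{eq:three}, $\sum_k\delta_k=o(K)$.

\emph{Step 3: The square-root term.}
The expected number of requests that repeat an earlier one is at most $K^2/N=o(K)$, and $\bar\alpha_f\le c/\sqrt B$. Hence
\[
\sum_f\E\bar\alpha_f\ge\sum_k\E\bar\alpha_{d_k}-o(K/\sqrt B).
\]
Let $\beta(g)=\int_{t_0}^1t^g\,dt=(1-t_0^{g+1})/(g+1)$. Integrate \eqref{eq:pred}, substitute in \eqref{eq:areabound}, and use $h_k\ge\kappa\E G_k$. This gives
\[
I(T;X)+\sum_kh_k\ge\sum_k\E\big[\one\{d_k\notin S_k\}\,(B\beta(G_k)+\kappa G_k)\big]-o(K\sqrt B).
\]
Put $\gamma=1-e^{-\sqrt c}$, and take $c$ so large that $\gamma c\ge4\ln(1/q)$. If $g+1\ge\sqrt{B/c}$, then $\beta(g)\ge\gamma/(g+1)$, and so
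\[
B\beta(g)+\kappa g\ge2\sqrt{\gamma\kappa B}-\kappa.
\]
For smaller $g\ge0$ the same bound holds, because $\beta$ is decreasing and $B\beta(g)\ge\gamma\sqrt{cB}\ge2\sqrt{\gamma\kappa B}$. As $\PP(d_k\notin S_k)=1-q$,
\begin{equation}\label{eq:sqrt}
I(T;X)+\sum_kh_k\ge2(1-q)K\sqrt{\gamma B\ln(1/r)}-o(K\sqrt B).
\end{equation}

\emph{Step 4: The term $\log\rho$.}
Let $\omega_f=B\int_{1-1/B}^1\alpha_f(t)\,dt$. Then $0\le\omega_f\le\min\{1,B\bar\alpha_f\}$. By \eqref{eq:pred},
$\E\omega_{d_k}\ge1-q-\E G_k/B-\delta_k$,
and the average of the right side over $k$ is $1-q-o(1)$. If $d_k$ were independent of $(X,T)$, this mean would instead be at most $(B/N)\sum_f\E\bar\alpha_f=O(\sqrt B/\rho)$.

Apply \eqref{eq:event} to a randomized event that occurs with probability $\omega_{d_k}$. Using $\ln\rho=O(\sqrt B)$, we obtain
\[
\sum_ku_k\ge(1-q-o(1))K\big(\ln\rho-O(\ln B)\big)-K\ln2=(1-q)K\ln\rho-o(K\sqrt B).
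\]
Add this to \eqref{eq:sqrt} and use \eqref{eq:three}. Letting $c\to\infty$ and $r\downarrow q$ after $K\to\infty$, and dividing by $\ln2$, proves \eqref{eq:rand}.

\subsection{Upper Bound}
Uncoded delivery has expected length $K+(1-q)KF$. For Algorithm~\ref{alg:cc}, take
\[
n=\Big\lfloor\min\big\{2^{\sqrt{F\log(1/q)}},\,K/F\big\}\Big\rfloor.
\]
Since $F\log(1/q)\le\log^2K$, we have $\log n=(1-o(1))\sqrt{F\log(1/q)}$.

For $m\le K$, we have $\log\binom Nm\le m\log\rho+K\log e$. Also $\E(|\mathcal D|+|\mathcal D'|)\le(1-q)K$. The two index sets therefore take at most $(1-q)K\log\rho+O(K)$ bits on average. The uncoded files take $O(K)$ bits on average, because $n\le K/F$ and $\E|\mathcal D'|\le K^2/N\le K/F$.

Condition on $\dd$ and on which caches forward their requests. This fixes the blocks. The sets $S_k$ of the forwarding caches are independent uniform $M$-subsets of $[N]\setminus\{d_k\}$. Expose, one at a time, whether such a cache holds each other file of its block. Every conditional probability is at least $(M-n)/N$, which eventually exceeds any fixed $q'<q$. The graph of a block thus stochastically contains the binomial random graph $G(n,q'^2)$.

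By Bollob\'as's theorem \cite{Bol}, for fixed $\pi\in(0,1)$ the clique cover number of $G(n,\pi)$ is $(1+o(1))n\log(1/\pi)/(2\log n)$ with probability tending to one. The same holds for its mean, since the number is concentrated on the scale $\sqrt n$ around the mean \cite{SS}. Letting $q'\uparrow q$, the total expected length is at most
\[
(1-q)K\Big[\log\rho+\log n+(1+o(1))\frac{F\log(1/q)}{\log n}\Big]+O(K).
\]
Substituting the value of $\log n$ completes the proof.

\section{Proof of Theorem~\ref{th:opt}}\label{app:opt}
\subsection{Lower Bound}
Since $p_{M+1}\le1/M$, we have $\rho_*\ge q\rho\ge q$. The terms subtracted in \eqref{eq:gen} are therefore $O(1)$. The logarithm in \eqref{eq:gen} increases with $\rho_*$, so we may replace $\rho_*$ by $q\rho$ there.

If $F\ge2\log(q\rho)$, that logarithm is at least $\log(\rho F)-O(1)$. Otherwise, \eqref{eq:min} shows that it is at least $\min\{F,\log(\rho F)\}-O(\log F)$, and this minimum is at least $F/2$. In both cases the lower bound in \eqref{eq:opt} follows.

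\subsection{Upper Bound}
Caching the $M$ most popular files with uncoded delivery gives $K+\mu KF$ bits. It remains to attain $(\mu+o(1))K\log(\rho F)$.

We use the following result of Alon, Moitra and Sudakov \cite[Theorem~2.6]{AMS}. For every $\delta>0$ there are an integer $C_0\ge2$ and $\eta>0$ with this property. For all large even $m$, some graph on $n_0=C_0^m$ vertices has at most $n_0^{2-\eta}$ non-adjacent pairs, and its edges can be partitioned into at most $n_0^{1+\delta/2}$ induced matchings.

Given a large $n$, choose $m$ with $2n\le n_0\le2C_0^2n$ and keep the $n$ vertices of largest degree. Each of them is non-adjacent to at most $4n_0^{1-\eta}$ other vertices. We obtain a graph $\Gamma$ on $n$ vertices with at most $n^{1+\delta}$ induced matchings, for which $\zeta\to0$ as $n\to\infty$.

Fix $0<\delta<\min\{\epsilon,1\}/5$ and put $n=\lceil F^{1+3\delta}\rceil$. Take $\Delta=1$ if $F\le K^{1/2-\epsilon}$, and $\Delta=F$ otherwise. Then $n\log K=o(K)$ and $M'=M-o(N)$, so $M'\ge n$ for large $K$. A request is forwarded with probability at most $\mu+(M-M')/M'=\mu+o(1)$.

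\emph{Index sets.} Put $\nu=\sum_i|\mathcal D_i|\le K$. Then
\[
\sum_i\log\binom N{|\mathcal D_i|}\le\log\binom{nN}{\nu}\le\nu\log(n\rho)+K\log e.
\]
The first step of Algorithm~\ref{alg:td} therefore takes, on average, at most
\begin{equation}\label{eq:typedheader}
(\mu+o(1))(1+3\delta)K\log(\rho F)+O(K)
\end{equation}
bits.

\emph{Coded messages.} Consider the files $f>M'$ in one residue class modulo $n$. The first has popularity at most $1/M'\le1/n$. Each later one has popularity at most the average of the $n$ files before it. Their total popularity is thus at most $2/n$.

A given label occurs in $\Delta$ residue classes, and at most once in each file. Hence the unpadded length of $Q(i,j)$ is bounded by a binomial variable with $K$ trials and success probability at most $2\Delta/n^2$. By Jensen's inequality and the binomial moment generating function,
\[
\E b\le\ln\sum_{i,j}\E e^{|Q(i,j)|}\le2\ln n+4K\Delta/n^2.
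\]
The coded messages have expected total length at most
\[
n^{1+\delta}\frac F\Delta\,\E b\le4KFn^{\delta-1}+2\frac F\Delta\,n^{1+\delta}\ln n.
\]
The first term is $o(K)$ because $(1-\delta)(1+3\delta)>1$. The second is $O(F^{2+5\delta}/\Delta)$, which is $o(K)$ for both choices of $\Delta$.

Since $\log(\rho F)\to\infty$ and $\delta$ can be arbitrarily small, \eqref{eq:typedheader} gives the upper bound.

\section{Proof of Proposition~\ref{pr:whole}}\label{app:whole}
Put $\Lambda=\rho B$ and $\ell=\ln\Lambda$. Then $\ell\to\infty$, $\ell=o(B)$ and $H(T)\le(1-q+o(1))K\ell$. With $a_{k,f}$ as in Appendix~\ref{app:gen}, define
\[
C_k=\{f:\ a_{k,f}\ge\ell^3/\Lambda\}.
\]
By \eqref{eq:split} and \eqref{eq:header}, $H(T)\ge\sum_k(1-\E|C_k|/N)(\ell-3\ln\ell)$. Consequently
\begin{equation}\label{eq:big}
\frac1K\sum_k\E|C_k|\ge M-o(N).
\end{equation}

Keep $X$ fixed, and generate $m=\lceil\Lambda/\ell^2\rceil$ broadcasts $T_1,\dots,T_m$ from independent demand vectors. They are independent given $X$, so
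\[
I(X;T_1,\dots,T_m)\le mI(X;T)\le mK\ell=O(NB/\ell).
\]
Given $Z_k$ and these broadcasts, we describe $V_k$ with one of $m+2$ symbols for each file $f$. The symbol says that $f\notin C_k$, or gives the first $j$ with $\phi_k(T_j,Z_k,f)=X_f$, or says that there is no such $j$. In the last case we append $X_f$. That case has probability at most $(1-\ell^3/\Lambda)^m\le e^{-\ell}$. Since $V_k$ and $Z_k$ are functions of $X$,
\[
H(V_k\mid Z_k)\le I(X;T_1,\dots,T_m)+N\ln(m+2)+NBe^{-\ell}=o(NB),
\]
uniformly in $k$.

Finally, $NB=H(X)\le H(V_k)+(N-\E|C_k|)B$, so $H(V_k)\ge B\,\E|C_k|$. It follows that
\[
H(Z_k\mid V_k)=H(Z_k)+H(V_k\mid Z_k)-H(V_k)\le(M-\E|C_k|)B+o(NB).
\]
Averaging over $k$ and using \eqref{eq:big} completes the proof.

\section{Proof of Theorem~\ref{th:sub}}\label{app:sub}
In this appendix $B=w\ln2$.

\subsection{Lower Bound}
Condition on $\dd$ and on the contents of all unrequested files. All information quantities below refer to this conditional law, and all error terms are uniform in the conditioning and in $\Delta$. Let $K'$ be the number of distinct requests, and select one requesting cache for each of them. Since $\E K'=(1-o(1))K$, it suffices to show that
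\begin{equation}\label{eq:goal}
H(T)\ge(1-q-o(1))K'\Delta\sqrt{2B\ln(1/q)}.
\end{equation}

Let $\mathcal R$ be the set of the $K'\Delta$ requested subfiles, and let $Y=(Y_i)_{i\in\mathcal R}$ be their contents. Put $h_k=I(S_k;Y,T)$, and let $\bar h$ be its average over the selected caches. As in \eqref{eq:split},
\begin{equation}\label{eq:subsplit}
H(T)\ge I(T;Y)+K'\bar h.
\end{equation}
We may assume $\bar h\le\Delta\sqrt{2B\ln(1/q)}$, since otherwise \eqref{eq:goal} holds.

Fix $r\in(q,1)$, and set $x=\sqrt{2\ln(1/r)/B}$ and $t_0=1-x$. Then $\kappa=D(t_0\|r)\to\ln(1/r)$. Consider a selected cache $k$, and let $W\subseteq\mathcal R$ be the subfiles of its requested file. For $t\in[t_0,1)$, apply Lemma~\ref{lem:couple} to $S=S_k$ and $V=(Y,T)$, on the ground set of all $N\Delta$ subfiles. Put
\[
A=(S'\cap\mathcal R)\setminus W,\qquad
\mathcal E=(S^+\setminus S')\cap\mathcal R,\qquad
\Theta=(S,S^+,S'',\mathcal E).
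\]
The set $A$ is determined by $\Theta$ and is independent of $V$. Also $\E|\mathcal E|\le(1-t)h_k/\kappa$.

The entropy of $\mathcal E$ is at most its cross-entropy with a $1/(K+1)$-random subset of $\mathcal R$. This gives $H(\mathcal E)\le\E|\mathcal E|\ln K+\Delta$. By Lemma~\ref{lem:couple}(c),
\[
I(Y_W;\Theta\mid T,A,Y_A)\le I(V;\Theta)\le Ch_k+\E|\mathcal E|\ln K+\Delta.
\]
If $S\subseteq S^+$, then $S\cap\mathcal R\subseteq A\cup\mathcal E\cup(S\cap W)$. The contents of these subfiles, with $T$ and $S$, allow the decoder to recover $Y_W$. As $\E|S\cap W|=q\Delta$,
\[
H(Y_W\mid T,\Theta,Y_A)\le B\big(\E|\mathcal E|+q\Delta\big)+\Delta B\,\PP(S\not\subseteq S^+).
\]
The sum of these two bounds is an upper bound on $H(Y_W\mid T,A,Y_A)$. Hence, for a $t$-random set $R_t\subseteq\mathcal R$,
\begin{equation}\label{eq:fileinfo}
\E_{R_t}I(T;Y_W\mid Y_{R_t\setminus W})\ge(1-q-o(1))\Delta B-(B+\ln K)\frac{(1-t)h_k}\kappa-Ch_k.
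\end{equation}

Next define $J_k(t)=\sum_{i\in W}\E_{R_t}I(T;Y_i\mid Y_{R_t\setminus\{i\}})$. For any set $U\not\ni i$, we have $I(T;Y_i\mid Y_U)=B-H(Y_i\mid T,Y_U)$, which increases with $U$. Expand the left side of \eqref{eq:fileinfo} by Lemma~\ref{lem:area}, applied within $W$ with integration variable $t'$. The integrand is at most $J_k(t)$ for $t'\le t$, and at most $\Delta B$ for $t'>t$. The left side of \eqref{eq:fileinfo} is therefore at most $J_k(t)+x\Delta B$.

Average over the selected caches. Since $x\to0$, $\ln K=o(B)$ and $\bar h=o(\Delta B)$,
\[
\frac1{K'}\sum_kJ_k(t)\ge(1-q-o(1))\Delta B-(1+o(1))\frac{B(1-t)\bar h}\kappa
\]
uniformly on $[t_0,1)$. Integrating and applying Lemma~\ref{lem:area} to $Y$ yields
\[
\frac{I(T;Y)}{K'}\ge(1-q-o(1))\Delta Bx-(1+o(1))\frac{Bx^2}{2\kappa}\,\bar h.
\]
By the choice of $x$, we have $Bx^2/(2\kappa)\to1$. The last term thus cancels the contribution of $\bar h$ in \eqref{eq:subsplit}, up to $o(\Delta\sqrt B)$. We conclude that $H(T)/K'\ge(1-q-o(1))\Delta\sqrt{2B\ln(1/r)}$. Letting $r\downarrow q$ proves \eqref{eq:goal}, and hence \eqref{eq:sublow}.

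\subsection{Upper Bound}
Let $H_2(q)$ be the binary entropy in bits. Divide the caches into groups of size $j=\lceil\sqrt{w/(qH_2(q))}\rceil$, with possibly one smaller group.

The server first sends $\dd$. For each cache and each subfile of its request, it then states whether the cache lacks that subfile and, if so, which other members of the group hold it. For a fixed subfile, these memberships are independent with probability $q$. With a Shannon code, the expected length so far is at most
\[
K\lceil\log N\rceil+K\Delta\big((1-q)jH_2(q)+2\big).
\]

Within each group the server uses the delivery of \cite{MN15}. For every nonempty subset $U$ of the group and every $k\in U$, it concatenates the subfiles of $X_{d_k}$ that are held, within the group, by exactly $U\setminus\{k\}$. It pads these strings with zeros and sends their XOR over $k\in U$. Each member of $U$ holds the strings of all the others, so every cache decodes.

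Fix $K$, $N$ and $w$, and let $\Delta\to\infty$. The covariance between the memberships of two different subfiles tends to zero. In a group of size $j'$, the length of each string for $U$, divided by $F$, therefore converges in mean square to $q^{|U|-1}(1-q)^{j'-|U|+1}$. These limits sum over $U$ to at most $(1-q)/q$. For sufficiently large $\Delta$, the total expected length is thus at most
\[
(1+o(1))(1-q)K\Delta\Big[jH_2(q)+\frac wq\Big(\frac1j+\frac1K\Big)\Big].
\]
As $j=o(K)$, the bracket equals $(2+o(1))\sqrt{wH_2(q)/q}$. The inequality $H_2(q)\le q\log(e/q)$ now gives \eqref{eq:subup}.

\end{document}
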